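# A direct proof of superlinear convergence for the primal-dual active set strategy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the primal-dual active set strategy for a coercive quadratic problem in $L^2$ with a pointwise upper bound, where the Hessian is a positive multiple of the identity plus an operator from $L^2$ into $L^q$, $q>2$. Hintermüller, Ito, and Kunisch proved local superlinear convergence by means of semismooth Newton theory. We give a short proof that needs only the Cauchy–Schwarz inequality and one scalar inequality. It applies to $L^2$ data and to every initial primal-dual pair near the solution. The initial multiplier in the original statement is misprinted. We prove the theorem with the multiplier that the original proof uses, and show by an example that the printed one can lead to cycling.

**Key words.** complementarity problems, primal-dual active set strategy, superlinear convergence

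## 1. Introduction

The subject of this note is the problem

$$
\text{(P)}\qquad \min\ J(y)=\tfrac12(y,Ay)-(f,y)\quad\text{over } y\in L^2(\Omega)\text{ with } y\le\psi .
$$

Here $\Omega$ is a bounded domain, a bounded manifold, or any other space of finite measure, and $f,\psi\in L^2(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. Pointwise statements hold almost everywhere. The operator $A\in\mathcal L(L^2(\Omega))$ is self-adjoint and satisfies

$$
\text{(H1)}\qquad (Ay,y)\ge\gamma\|y\|^2\quad\text{for all } y\in L^2(\Omega),\text{ with }\gamma>0,
$$

$$
\text{(H2)}\qquad A=C+\beta I,\quad\text{with } \beta>0,\ \ C\in\mathcal L(L^2(\Omega),L^q(\Omega)),\ \ q>2 .
$$

Control constrained elliptic optimal control problems are the model case. The main result of Hintermüller, Ito, and Kunisch [HIK, Theorem 4.1] is that the primal-dual active set strategy of [BIK] converges locally superlinearly under (H1) and (H2), for $f,\psi\in L^q(\Omega)$. Our aim is a simpler proof.

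The note is arranged as follows. Section 2 recalls the algorithm and its Newton interpretation. Section 3 contains the theorem and its complete proof. Section 4 gives by-products of the proof and an example concerning the initialization, which is verified in Appendix A.

The proof in [HIK] builds on the slant differentiability of [CNQ]; a parallel theory is due to Ulbrich [U]. The shortest route known to us uses Schiela's simplification [S], as presented in [CV, Chapter 14]. It has five parts:

1. Rewrite the algorithm as Newton's method for a reduced nonsmooth equation.
2. Prove that $\max(0,\cdot)\colon L^q\to L^2$ is slantly differentiable. This uses Hölder's inequality and the continuity of an auxiliary superposition operator, which is obtained from subsequences and dominated convergence.
3. Apply a chain rule.
4. Bound the inverses of the generalized derivatives uniformly.
5. Invoke the abstract Newton theorem.

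The generalized derivative framework is also the one used in recent work such as [PH, W].

The proof below works on the iterates themselves. Testing the error equation with the error replaces parts 1, 4, and 5. One scalar inequality, integrated over $\Omega$, replaces parts 2 and 3. No derivative is introduced and no inverse is estimated. The only limiting argument is that sets decreasing to the empty set have measure tending to zero.

Several ingredients have precedents. In finite dimensions, [HIK, Remark 3.4] bounds the new error by the old error on the wrongly predicted indices. This is the closest earlier argument, and Steps 1 and 2 of our proof are a derivative-free $L^2$ version of it. The independence of the parameter $c$ after the first step is also noted in [HIK], and the level sets in Step 3 occur in [HIK, Appendix A] and [U]. Testing with the error is customary for variational inequalities; see, e.g., [F]. The scalar inequality is the familiar truncation by which a higher moment controls the tail of a second moment. Our contribution is to show that these elementary facts suffice.

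One correction is needed. Theorem 4.1 of [HIK] is printed with the initialization $\lambda^0=\beta(y^0-\psi)$. Its proof takes $c=\beta$ and uses the identity $\lambda^0+\beta(y^0-\psi)=f-Cy^0-\beta\psi$, which says that

$$
\lambda^0=f-Ay^0. \tag{1.1}
$$

With the printed initialization the statement is false, even for $y^0=y^*$ (Example 1). We prove it with (1.1), and more generally for every initial pair near the solution, every $c>0$, and $f,\psi\in L^2(\Omega)$. The finite dimensional global convergence results of [HIK] are not considered here.

## 2. The algorithm and its Newton interpretation

By (H1), $J$ has a unique minimizer on every nonempty closed convex subset of $L^2(\Omega)$. Let $y^*$ solve (P) and put $\lambda^*=f-Ay^*$. Then $(\lambda^*,y-y^*)\le0$ for all $y\le\psi$. Choosing $y=y^*+\min(0,\lambda^*)$ and then $y=\psi$ gives

$$
Ay^*+\lambda^*=f,\qquad y^*\le\psi,\qquad\lambda^*\ge0,\qquad\lambda^*\,(\psi-y^*)=0. \tag{2.1}
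$$

Fix $c>0$.

**Primal-dual active set algorithm.**

(i) Start from $y^0,\lambda^0\in L^2(\Omega)$ and $k=0$.

(ii) Let $\mathcal A_k=\{\lambda^k+c(y^k-\psi)>0\}$ and $\mathcal I_k=\Omega\setminus\mathcal A_k$.

(iii) Determine $(y^{k+1},\lambda^{k+1})$ from
$$
Ay^{k+1}+\lambda^{k+1}=f,\qquad y^{k+1}=\psi\ \text{ on }\mathcal A_k,\qquad\lambda^{k+1}=0\ \text{ on }\mathcal I_k .
$$

(iv) Increase $k$ by one and go to (ii).

The system in (iii) characterizes the minimizer of $J$ on the closed affine space $\{y: y=\psi\text{ on }\mathcal A_k\}$. Hence it has exactly one solution.

The identification with a semismooth Newton method in [HIK] is not needed for our proof. We recall it so that the theorem covers both methods. The last three conditions in (2.1) are equivalent to $\lambda=\max(0,\lambda+c(y-\psi))$. Take $\chi_{\{u>0\}}$ as generalized derivative of $\max(0,u)$. Since $\max(0,u)=\chi_{\{u>0\}}u$, the Newton step reads

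$$
Ay^{k+1}+\lambda^{k+1}=f,\qquad\lambda^{k+1}=\chi_{\mathcal A_k}\big(\lambda^{k+1}+c(y^{k+1}-\psi)\big),
$$

which is (iii). The "reduced algorithm" of [HIK] is the case $c=\beta$ with initialization (1.1).

## 3. Convergence analysis

We say that $x^k\to x^*$ *superlinearly* if $x^k\to x^*$ and, for every $\eta>0$, $\|x^{k+1}-x^*\|\le\eta\|x^k-x^*\|$ for all large $k$.

**Theorem 3.1.** *Let* (H1) *and* (H2) *hold, let $f,\psi\in L^2(\Omega)$, and let $c>0$. If $\|y^0-y^*\|+\|\lambda^0-\lambda^*\|$ is small enough, then $y^k\to y^*$ and $\lambda^k\to\lambda^*$ superlinearly in $L^2(\Omega)$. In particular, this holds if $\lambda^0=f-Ay^0$ and $\|y^0-y^*\|$ is small enough.*

*Proof.* Put

$$
e^k=y^k-y^*,\qquad w=\lambda^*+c(y^*-\psi),\qquad h^k=\lambda^k-\lambda^*+c\,e^k,
$$

so that $\mathcal A_k=\{w+h^k>0\}$. The amount by which the solution violates the conditions in (iii) is the nonnegative function

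$$
r^k=c(\psi-y^*)\ \text{ on }\mathcal A_k,\qquad r^k=\lambda^*\ \text{ on }\mathcal I_k .
$$

*Step 1: the violation controls the next error.* Let $e=e^{k+1}$. By (iii) and (2.1), $e=r^k/c$ on $\mathcal A_k$ and $Ae=\lambda^*-\lambda^{k+1}=r^k$ on $\mathcal I_k$. Therefore

$$
\gamma\|e\|^2\le(Ae,e)=\frac1c\int_{\mathcal A_k}r^k\,Ae+\int_{\mathcal I_k}r^k\,e\le\Big(\frac{\|A\|}{c}+1\Big)\|r^k\|\,\|e\|,
$$

that is,

$$
\|e^{k+1}\|\le K\|r^k\|,\qquad K=\frac{1+\|A\|/c}{\gamma}. \tag{3.1}
$$

*Step 2: a violation requires a change of sign.* Consider a point where $r^k>0$, and use $\lambda^*(\psi-y^*)=0$. If the point lies in $\mathcal A_k$, then $w=-r^k<0<w+h^k$. If it lies in $\mathcal I_k$, then $w=r^k>0\ge w+h^k$. In both cases

$$
r^k=|w|\le|h^k|\qquad\text{wherever } r^k>0. \tag{3.2}
$$

In particular $\|e^1\|\le K\|h^0\|$, so $e^1$ is as small as we wish if the initial pair is close to $(y^*,\lambda^*)$.

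From now on let $k\ge1$. At each point $\lambda^k=0$ or $y^k=\psi$, so $\mathcal A_k$ does not depend on $c$. We may thus take $c=\beta$ in the definitions of $w,h^k,r^k$, and $K$. Since $\lambda^k-\lambda^*=-Ae^k$, this gives $h^k=-Ce^k$.

*Step 3: truncation.* As $|\Omega|<\infty$, we may assume $q<\infty$. For every $\epsilon>0$,

$$
(r^k)^2\le\epsilon^2\chi_{\{0<|w|\le\epsilon\}}+\epsilon^{2-q}|Ce^k|^q. \tag{3.3}
$$

Indeed, by (3.2) the first term is a bound where $0<r^k\le\epsilon$, and the second is a bound where $r^k>\epsilon$. Let $M=\|C\|_{\mathcal L(L^2,L^q)}$ and $m(\epsilon)=|\{0<|w|\le\epsilon\}|$. We integrate (3.3) with $\epsilon=R\|e^k\|$, where $R>0$, and use (3.1):

$$
\|e^{k+1}\|^2\le K^2\Big(R^2\,m\big(R\|e^k\|\big)+M^qR^{2-q}\Big)\|e^k\|^2. \tag{3.4}
$$

(If $e^k=0$, then $r^k=0$ by (3.2), and (3.4) is trivial.)

The sets $\{0<|w|\le\epsilon\}$ decrease to the empty set as $\epsilon\downarrow0$, so $m(\epsilon)\to0$. Given $\eta>0$, choose first $R$ large and then $\rho_\eta>0$ small. Then (3.4) yields

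$$
\|e^k\|\le\rho_\eta\quad\Longrightarrow\quad\|e^{k+1}\|\le\eta\|e^k\|\qquad(k\ge1). \tag{3.5}
$$

For initial pairs near the solution we have $\|e^1\|\le\rho_{1/2}$. By induction $e^k\to0$, and by (3.5) the convergence is superlinear. The same holds for $\lambda^k-\lambda^*=-Ae^k$, because $\gamma\|e^k\|\le\|Ae^k\|\le\|A\|\|e^k\|$. Finally, under (1.1) we have $\lambda^0-\lambda^*=-Ae^0$, which gives the last assertion. ∎

*Remark 3.1.* The implication (3.5) holds for every initialization, including $\lambda^0=\beta(y^0-\psi)$. Thus, whenever the iterates $y^k$ converge to $y^*$, they do so superlinearly.

## 4. Consequences and an example

Nothing in this section is needed for Theorem 3.1. We keep the notation of its proof, with $c=\beta$ in the definition of $w$. First, a different choice of $\epsilon$ in (3.3) gives orders of convergence of the kind obtained in [HIK, U, S].

**Corollary 4.1.** *Under the assumptions of Theorem* 3.1, *suppose that $m(\epsilon)\le L\epsilon^\kappa$ for all $\epsilon>0$, with constants $L,\kappa>0$. Then there is a constant $K'$ such that $\|e^{k+1}\|\le K'\|e^k\|^{1+\alpha}$ for all $k\ge1$, where*

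$$
\alpha=\frac{\kappa(q-2)}{2(q+\kappa)}\ \text{ if }q<\infty,\qquad\alpha=\frac\kappa2\ \text{ if }q=\infty .
$$

*Proof.* Let $t=\|e^k\|>0$. If $q<\infty$, integrating (3.3) with $\epsilon=t^{q/(q+\kappa)}$ gives $\|r^k\|^2\le(L+M^q)\,t^{2+2\alpha}$. If $q=\infty$, let $M=\|C\|_{\mathcal L(L^2,L^\infty)}$. Then (3.2) gives $\|r^k\|^2\le(Mt)^2m(Mt)\le L(Mt)^{2+\kappa}$. In both cases apply (3.1). ∎

*Remark 4.1 (the role of the norm gap).* The last term of (3.3) can be replaced by $|Ce^k|^2\chi_{\{|Ce^k|>\epsilon\}}$. Then $M^qR^{2-q}$ in (3.4) becomes

$$
\tau(R)=\sup_{\|v\|\le1}\int_{\{|Cv|>R\}}|Cv|^2 .
$$

Hence Theorem 3.1 remains true if the condition $C\in\mathcal L(L^2,L^q)$ is weakened to $\tau(R)\to0$ as $R\to\infty$. This includes every compact operator $C$ on $L^2(\Omega)$, since relatively compact subsets of $L^1(\Omega)$ are uniformly integrable.

*Remark 4.2 (slant differentiability).* The same truncation proves [HIK, Proposition 4.1(ii)]. Let $1\le p<q<\infty$ and $u,h\in L^q(\Omega)$. Let $G_m(u)$ equal $1$, $\delta$, or $0$ where $u$ is positive, zero, or negative, with $\delta\in\mathbb R$ fixed. The remainder

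$$
D=\max(0,u+h)-\max(0,u)-G_m(u+h)h=\big(G_m(u+h)-G_m(u)\big)u
$$

satisfies $|D|\le(1+|\delta|)\,|u|\,\chi_{\{|u|\le|h|\}}$. Arguing as in (3.3), with $p$ in place of $2$, we get for every $R>0$

$$
\|D\|_{L^p}^p\le(1+|\delta|)^p\Big(R^p\,\big|\{0<|u|\le R\|h\|_{L^q}\}\big|+R^{p-q}\Big)\|h\|_{L^q}^p .
$$

Thus $\|D\|_{L^p}=o(\|h\|_{L^q})$. The case $q=\infty$ follows by embedding.

*Remark 4.3 (finite dimensions).* Step 2 also gives the local result [HIK, Theorem 3.1], where $A$ is a P-matrix and $c>0$ is arbitrary. If $\|h^0\|_\infty<\min\{|w_i|:w_i\ne0\}$, then $r^0=0$ by (3.2). So $(y^*,\lambda^*)$ solves the system in (iii). This system is uniquely solvable because the principal submatrices of $A$ are nonsingular, and hence $(y^1,\lambda^1)=(y^*,\lambda^*)$. Finite termination of this kind is well known [FK].

It remains to justify the correction (1.1). The method can cycle in finite dimensions [BG, CHR], and we transfer the $3\times3$ example of Curtis, Han, and Robinson [CHR] to $L^2$.

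*Example 1.* Let $\Omega=(0,3)$. Identify $\mathbb R^3$ with the functions that are constant on each interval $(i-1,i)$, $i=1,2,3$, and let $P$ be the orthogonal projection onto this subspace. Set

$$
H=\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix},\qquad A=HP+(I-P),\qquad f=(-2,-1,3),\qquad\psi=0 .
$$

Then (H1) and (H2) hold with $\beta=1$ and $q=\infty$. For $y^0=y^*$, $\lambda^0=\beta(y^0-\psi)$, and any $c>0$, the iterates do not converge.

## Appendix A

*Verification of Example 1.* The matrix $H$ is symmetric with leading principal minors $4$, $11$, $2$. Hence $A$ is self-adjoint and satisfies (H1). The operator $C=(H-I)P$ is bounded from $L^2(\Omega)$ to $L^\infty(\Omega)$, which gives (H2).

The pair $y^*=(-\tfrac12,0,0)$, $\lambda^*=(0,\tfrac32,\tfrac12)$ satisfies (2.1). For the stated initialization, $\lambda^0+c(y^0-\psi)=(1+c)y^*\le0$, so $\mathcal A_0=\emptyset$. Denoting the three intervals by their indices, substitution into (ii) and (iii) confirms the following iterates.

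| $k$ | $\mathcal A_k$ | $y^{k+1}$ | $\lambda^{k+1}$ |
|---|---|---|---|
| 0 | $\emptyset$ | $(-3,\,1,\,-1)$ | $(0,\,0,\,0)$ |
| 1 | $\{2\}$ | $(\tfrac13,\,0,\,\tfrac23)$ | $(0,\,\tfrac23,\,0)$ |
| 2 | $\{1,2,3\}$ | $(0,\,0,\,0)$ | $(-2,\,-1,\,3)$ |
| 3 | $\{3\}$ | $(-\tfrac{13}{11},\,\tfrac6{11},\,0)$ | $(0,\,0,\,-\tfrac2{11})$ |

The last row gives $\mathcal A_4=\{2\}=\mathcal A_1$, so the iteration cycles with period three. ∎
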